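# Privacy of Federated Learning With Sampled Batches: A Single-Moment Approach

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wu *et al.* build a contract mechanism for federated learning on a theorem that calibrates Gaussian noise to a privacy budget. Their proof quotes a Rényi bound for subsampled Gaussians, and that bound contains the whole difficulty. We give a short, self-contained proof with the same noise formula and constant. Its core is one weighted Gaussian integral, inserted into a second-order Taylor remainder. We assume per-record gradients of norm at most one, a fresh random batch at every step, a squared noise multiplier of at least 5/8, and an upper bound on the Rényi order. These hypotheses are weaker than those needed to apply the quoted bound. The printed theorem omits a lower bound on the noise, and we show that it is false without one. We also prove their contract theorems and, for equal numbers of local steps, a corrected form of their convergence bound.**

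***Index Terms*—Differential privacy, federated learning, Rényi divergence, subsampling, multidimensional contract.**

## I. Introduction

In differentially private federated learning (DPFL), data owners train on their own records and perturb every update with Gaussian noise. Wu *et al.* [1] study how a model owner should pay them for this work. Their Theorem 1 gives a noise variance for $(\epsilon,\delta)$-differential privacy (DP) that is inversely proportional to the local data size. The model owner's utility, and through it the optimal contract, is derived from this formula. No result of [1] is labeled as the main one. We treat Theorem 1 as such, and we also cover the other four theorems.

The proof in [1] looks short because it quotes a bound on the Rényi divergence between two Gaussian mixtures. The established route to that bound expands the divergence binomially and estimates a moment of every order up to the Rényi order $\alpha$. We stop at the second-order remainder and use its quadratic factor as a measure. Only the mass of this measure and its moment of order $\alpha-2$ are then needed, and one Gaussian integral gives both.

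The contributions are the following.

1) We prove the privacy theorem from first principles, under Assumption 1 and condition (3) below. The proof treats all real orders directly. It needs no series, auxiliary divergence, tail splitting, or search for a worst-case pair.
2) We show that Theorems 1 and 2 of [1] are false as printed. The first needs hypotheses that its quoted lemma originally carried. The second needs two terms changed.
3) We give short proofs of the corrected convergence bound, for equal numbers of local steps, and of Theorems 3–5 of [1], with tied types suitably ordered. These proofs use known ideas. Our claim of a proof simpler than the earlier ones concerns the privacy theorem.

Section II discusses earlier proofs. Section III states the privacy and convergence results, Section IV treats the contract, and Section V concludes. Appendices A and B contain the entire privacy proof. Appendix C proves convergence, and Appendix D gives the counterexamples.

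## II. Related Works

### A. Privacy of Subsampled Gaussian Noise

Accounting for privacy through moments of the likelihood ratio is due to Abadi *et al.* [2] and Mironov [3]. The bound quoted as Lemma 6 in [1] is that of Wang, Jayaraman, Evans, and Gu [4], who require a squared noise multiplier of at least $0.7$. They derive it from the theorem of Wang, Balle, and Kasiviswanathan [5]. That theorem introduces a ternary divergence, expands binomially at integer orders, and converts each term back to a Rényi divergence. Its output is a sum that must still be estimated.

For the same sampling model, Birrell *et al.* [6] obtain sharper computable bounds from higher-order expansions in the sampling rate. Bok [7] reduces the exact worst case to a one-dimensional maximization. Bun *et al.* [8] treat subsampling for truncated concentrated DP. Closed-form bounds for Poisson sampling, a different model, appear in [9] and [10].

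We borrow the reduction to three Gaussians and its use of convexity from [5] and [6], and the composition and tail steps from [2] and [3]. Taylor remainders are used in [6] and [10]. To our knowledge, the new steps are the weighted estimate in Lemma 1 and its use as a single norm bound in Lemma 2. Our privacy counterexamples follow an idea from [11] and [12]: a nonconvex loss can store information in the last iterate.

### B. Convergence and Incentive Mechanisms

Our convergence proof is the averaged-iterate argument of Yu, Yang, and Zhu [13], with weights and noise added. For the contract, [1] follows the constraint reductions of [14], which also appear in [15]. We instead price successive increments of data, as in the demand-profile method of nonlinear pricing [16], [17]. The convex minorant in Corollary 1 is Myerson's ironing [18].

## III. Differentially Private Federated Learning

### A. DPFL Framework

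There are $I$ data owners. Owner $i$ has $D_i$ records, average loss $f_i$, and weight $p_i=D_i/\sum_jD_j$. The objective is $f=\sum_ip_if_i$ on $\mathbb R^d$, and the initial model $w_0$ is fixed. In each of $T$ rounds, owner $i$ starts from the global model and takes $ED_i/B$ steps

$$w\leftarrow w-\frac{\eta}{B}\sum_{x\in\mathcal B}\nabla\ell(w;x)+n,\qquad n\sim\mathcal N(0,\sigma_i^2\mathbf I_d).\tag{1}$$

Here $\mathcal B$ is a batch of $B$ records, $E$ is the number of local epochs, and all noises are independent. The next global model is the $p_i$-weighted average of the local models.

### B. Privacy Analysis

Two data sets are adjacent if they differ by the replacement of one record. An output is $(\epsilon,\delta)$-DP if its laws $P,Q$ on any two adjacent data sets satisfy $P(A)\le e^\epsilon Q(A)+\delta$ for every event $A$.

*Assumption 1 (Sensitivity and Sampling):* Every per-record gradient has norm at most $1$. At each step, the batch is an independent, uniformly random $B$-subset of the owner's records.

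Both parts are used in the proof in [1, Appendix B].

*Theorem 1:* Let Assumption 1 hold. For $\epsilon>0$ and $\delta\in(0,1)$, put $\alpha=1+2\log(1/\delta)/\epsilon$, $\tau=B/D_i$, and

$$\sigma_i=\sqrt{\frac{14\alpha\eta^2ET}{BD_i\bigl(\epsilon-\log(1/\delta)/(\alpha-1)\bigr)}}.\tag{2}$$

Suppose that the noise multiplier $z=B\sigma_i/(2\eta)$ satisfies

$$z^2\ge\frac58\qquad\text{and}\qquad\alpha-1\le\frac{2z^2}{3}\log\frac1{\alpha\tau}.\tag{3}$$

Then the whole sequence of local and global models is $(\epsilon,\delta)$-DP with respect to the data of owner $i$.

*Proof:* Appendices A and B. ■

Formula (2) is exactly that of [1]. The hypotheses compare as follows.

- The lemma of [4] requires $z^2\ge0.7$ and $\alpha-1\le\frac{2z^2}{3}\log\frac1{\alpha\tau(1+z^2)}$. These imply (3), so Theorem 1 covers every case in which that lemma applies.
- The condition printed in [1] is $\alpha-1\le\frac{2\sigma_i^2}{3}\log\frac1{\alpha\tau(1+\delta^2)}$. It is not normalized by the sensitivity. It implies the second part of (3) whenever $2\eta\le B$.
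- The printed theorem has no lower bound on $z$, and its algorithm says only that the data are split into batches. Examples 1 and 2 in Appendix D show that some lower bound is necessary and that a fixed batch order cannot replace sampling.

### C. Convergence Analysis

*Assumption 2 (Smoothness and Gradients):* Each $\nabla f_i$ is $L$-Lipschitz, and $f\ge f^*$. Given the past, the owners' batch-averaged gradients are independent and unbiased, with variance at most $Q_0^2/B$ and second moment at most $G^2$.

The step count in [1, Theorem 2] presumes that all owners take the same number of local steps per round. We assume this explicitly and call the number $S$. Let $w_k^i$ be the model of owner $i$ after $k$ steps in total, including any averaging, and let $\bar w_k=\sum_ip_iw_k^i$.

*Theorem 2:* Under Assumption 2, with $S$ local steps per round and $0<\eta\le1/L$, every $K\ge1$ satisfies

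$$\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(\bar w_k)\|^2\le\frac{2(f(w_0)-f^*)}{\eta K}+L^2\sum_ip_iH_i+\frac{L\eta Q_0^2}{B}\sum_ip_i^2+\frac{Ld}{\eta}\sum_ip_i^2\sigma_i^2,\tag{4}$$

where $H_i=\bigl((S-1)\eta G+\sigma_i\sqrt{(S-1)d}\bigr)^2$.

*Proof:* Appendix C. ■

The first and third terms agree with [1]. There, the last coefficient is $L\eta d$, and the second term has weights $p_i^2$ and a different drift bound. Examples 3 and 4 refute that form.

## IV. Multidimensional Contract Design

### A. Contract Conditions

In [1], the computation, communication, and privacy costs of a type combine into one marginal cost. Order the $N$ types so that these costs are $0<c_1\le\dots\le c_N$. A contract assigns type $j$ a data size $D_j>0$ and a reward $R_j$. Types of equal cost are listed by nonincreasing data size, a convention that [1, Theorem 3] also needs.

Type $j$ obtains utility $u_j(k)=R_k-c_jD_k-\zeta$ from item $k$, where $\zeta$ is a fixed cost. The contract is *feasible* if $u_j(j)\ge0$ and $u_j(j)\ge u_j(k)$ for all $j,k$.

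Add the null item $(D_{N+1},R_{N+1})=(0,\zeta)$, and put $x_m=D_m-D_{m+1}$ and $y_m=R_m-R_{m+1}$. Then

$$u_j(k)=\sum_{m=k}^N(y_m-c_jx_m),\qquad1\le k\le N+1.\tag{5}$$

Feasibility says exactly that $k=j$ maximizes this sum for every $j$.

### B. Feasibility of Contract

*Theorem 3 ([1, Theorems 3 and 4]):* A contract is feasible if and only if

$$c_jx_j\le y_j\quad(j\le N),\qquad y_j\le c_{j+1}x_j\quad(j<N).\tag{6}$$

In that case, $D_j$ and $R_j$ are nonincreasing in $j$.

*Proof:* The inequalities in (6) are $u_j(j)\ge u_j(j+1)$ and $u_{j+1}(j+1)\ge u_{j+1}(j)$, so they are necessary. Now assume them. They force $x_j\ge0$ when $c_j<c_{j+1}$. The remaining $x_j$ are nonnegative by our conventions. Hence $y_j\ge0$ as well. The $m$th term of (5) is at least $(c_m-c_j)x_m\ge0$ for $m\ge j$, and at most $(c_{m+1}-c_j)x_m\le0$ for $m<j$. So $k=j$ is a maximizer. ■

### C. Optimal Contract

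*Theorem 4 ([1, Theorem 5]):* Given $D_1\ge\dots\ge D_N>0$, the rewards

$$R_j^*=\zeta+\sum_{m=j}^Nc_m(D_m-D_{m+1})\tag{7}$$

are feasible, and all feasible rewards satisfy $R_j\ge R_j^*$ for every $j$.

*Proof:* We have $R_j=\zeta+\sum_{m\ge j}y_m$, and the least solution of (6) is $y_m=c_mx_m$. ■

Suppose that type $j$ has probability $q_j>0$. Since $\sigma_i^2\propto1/D_i$ in (2), the model owner of [1] minimizes $\sum_jq_j(R_j+\kappa/D_j)$ for a constant $\kappa>0$. As in [1], the sizes range over all positive reals.

Put $F_j=q_1+\dots+q_j$ and $F_0=0$. Let $\Gamma$ be the greatest convex minorant of the origin and the points $(F_j,c_jF_j)$. Let $\psi_j\ge c_1$ be its slope on $[F_{j-1},F_j]$. Points within a block of tied types lie on the segment from the origin to the block's last point. The order within a block therefore does not affect these slopes.

*Corollary 1:* The sizes $D_j^*=\sqrt{\kappa/\psi_j}$, with the rewards (7), form an optimal contract.

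*Proof:* Every feasible contract satisfies

$$\sum_jq_j(R_j-\zeta)\ge\sum_mc_mF_mx_m\ge\sum_m\Gamma(F_m)x_m=\sum_jq_j\psi_jD_j.$$

The sizes $D_j^*$ are nonincreasing and minimize each $\psi_jD_j+\kappa/D_j$. With (7), they make both inequalities equalities. Indeed, $x_m>0$ only at a corner or the right endpoint of $\Gamma$, where $\Gamma(F_m)=c_mF_m$. ■

## V. Conclusion

Under Assumption 1 and condition (3), the noise calibration of [1] follows from one weighted Gaussian integral and a second-order remainder, with no loss in the constant. Its contract theorems follow from the identity (5). Its convergence bound holds, for equal numbers of local steps, in the corrected form (4).

## Appendix A
## The Gaussian Estimate

Let $\varphi_p$ be the density of $\mathcal N(p,\mathbf I_d)$. Fix $v>0$ and vectors $a,b$ with $\|a\|^2,\|b\|^2,\|a-b\|^2\le v$. Put

$$X=\varphi_a/\varphi_0,\qquad h=h(v)=2(e^v-e^{v/2})\ge v,\qquad\Psi(P,Q)=\int P^\alpha Q^{1-\alpha}.$$

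*Lemma 1:* For real $m\ge0$ and $c\in\{0,b\}$,

$$J:=\int\frac{(\varphi_a-\varphi_b)^2}{\varphi_c}X^m\le h\,e^{3m(m+1)v/2}.$$

*Proof:* For $p,q\in\{a,b\}$, completing the square gives $\varphi_p\varphi_q/\varphi_c=e^{\langle p-c,q-c\rangle}\varphi_{p+q-c}$. The integral of this function against $X^m$ is $s_ps_qe^{-\|p-q\|^2/2}$, where

$$2\log s_p=\|p-c\|^2+m\langle a,p-c\rangle+m\Bigl(\langle a,p\rangle-\tfrac12\|a\|^2\Bigr)+\tfrac12m^2\|a\|^2.$$

The four terms are at most $v$, $mv$, $mv/2$, and $m^2v/2$, respectively. Subtracting the formulas for $p=a$ and $p=b$ gives $|\log(s_a/s_b)|\le v/2+mv$.

Let $r=\min(s_a,s_b)/\max(s_a,s_b)$ and $\rho=e^{-v/2}$. Then $\rho e^{-mv}\le r\le1$, so $-\rho mv\le r-\rho\le1-\rho$. Therefore

$$\begin{aligned}J&\le s_a^2+s_b^2-2\rho s_as_b=\max(s_a,s_b)^2\bigl[(r-\rho)^2+1-\rho^2\bigr]\\&\le e^{v+m(m+3)v/2}\bigl[2-2\rho+\rho^2m^2v^2\bigr]=e^{m(m+3)v/2}(h+m^2v^2).\end{aligned}$$

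Finally, $h+m^2v^2\le h(1+m^2v)\le he^{m^2v}$. ■

*Lemma 2:* Let $\alpha>1$ and $\tau>0$ satisfy $\alpha\tau e^{3(\alpha-1)v/2}\le1$. For $P=(1-\tau)\varphi_0+\tau\varphi_a$ and $Q=(1-\tau)\varphi_0+\tau\varphi_b$,

$$\Psi(P,Q)\le1+\alpha(\alpha-1)\tau^2h.$$

*Proof:* Put $u=P/Q-1>-1$, and let $\nu$ be the measure with density

$$\frac{u^2Q}{\tau^2h}=\frac{(\varphi_a-\varphi_b)^2}{hQ}.$$

By convexity, $1/Q\le(1-\tau)/\varphi_0+\tau/\varphi_b$. Lemma 1 thus gives $\int X^md\nu\le e^{3m(m+1)v/2}$ for all $m\ge0$. In particular, $\nu$ has mass at most $1$. Since $\int uQ=0$, Taylor's formula for $(1+u)^\alpha$ yields

$$\Psi(P,Q)=1+\alpha(\alpha-1)\tau^2h\int_0^1(1-t)M(t)\,dt,\qquad M(t)=\int(1+tu)^{\alpha-2}d\nu.$$

It suffices to show that $M(t)\le1/(1-t)$ for all $t\in[0,1)$, or that $M(t)\le2$ for all such $t$.

If $\alpha\le2$, then $M(t)\le(1-t)^{\alpha-2}\le1/(1-t)$.

Otherwise, let $m=\alpha-2>0$. We have $u\le W:=\tau X/(1-\tau)$, and the hypothesis gives

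$$\Bigl(\int W^md\nu\Bigr)^{1/m}\le\frac{\tau e^{3(\alpha-1)v/2}}{1-\tau}\le\frac{1/\alpha}{1-1/\alpha}=\frac1{m+1}.$$

For $m\le1$, subadditivity gives $M(t)\le\int(1+W^m)\,d\nu\le2$. For $m\ge1$, Minkowski's inequality gives $M(t)\le\bigl(1+\frac t{m+1}\bigr)^m\le e^t\le1/(1-t)$. ■

## Appendix B
## Proof of Theorem 1

Put $v=1/z^2\le8/5$. The second part of (3) is the hypothesis of Lemma 2, and it implies $\tau<1$. The function $h$ is convex, with $h(0)=0$ and $h(8/5)<5.5$. Hence $h(v)\le3.5v$.

*One step.* Let the adjacent data sets contain $x$ and $x'$ in the position where they differ, and fix the current model. From the common records, draw a uniform $(B-1)$-subset $U$ and then one further uniform record $y$. Complete $U$ by the differing record with probability $\tau$, and by $y$ otherwise. The resulting batch is uniform.

Given $(U,y)$, the means of (1) for the completions $x,x',y$ are pairwise within $2\eta/B$. Subtract the mean for $y$ and divide by $\sigma_i$, which leaves $\Psi$ unchanged. The two conditional laws become $P$ and $Q$ of Lemma 2. The function $(p,q)\mapsto p^\alpha q^{1-\alpha}$ is jointly convex, so averaging over $(U,y)$ preserves the bound. Thus one step has

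$$\Psi\le\exp\bigl(3.5\,\alpha(\alpha-1)\tau^2v\bigr).$$

*All steps.* Let $\mathbf P,\mathbf Q$ be the joint densities of all local iterates under the two data sets. The global models are functions of these iterates. Factor both densities into conditional densities and integrate from the last step to the first. Each step of another owner contributes a factor of $1$, and owner $i$ takes $ET/\tau$ steps. By (2),

$$\frac{\log\Psi(\mathbf P,\mathbf Q)}{\alpha-1}\le3.5\,\alpha\tau vET=\frac{14\alpha\eta^2ET}{BD_i\sigma_i^2}=\epsilon-\frac{\log(1/\delta)}{\alpha-1}.$$

Markov's inequality now gives $\mathbf P(\mathbf P/\mathbf Q>e^\epsilon)\le e^{-(\alpha-1)\epsilon}\Psi(\mathbf P,\mathbf Q)\le\delta$. Hence $\mathbf P(A)\le e^\epsilon\mathbf Q(A)+\delta$ for every event $A$. ■

## Appendix C
## Proof of Theorem 2

Write $\bar w_{k+1}=\bar w_k-\eta g_k+\xi_k$, where $g_k=\sum_ip_i\nabla f_i(w_k^i)$. Given the past, $\xi_k$ has mean zero and second moment at most $V=\sum_ip_i^2(\eta^2Q_0^2/B+d\sigma_i^2)$. Smoothness and $\eta L\le1$ give

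$$\begin{aligned}\mathbb Ef(\bar w_{k+1})-\mathbb Ef(\bar w_k)&\le-\eta\,\mathbb E\langle\nabla f(\bar w_k),g_k\rangle+\frac\eta2\mathbb E\|g_k\|^2+\frac{LV}2\\&=-\frac\eta2\mathbb E\|\nabla f(\bar w_k)\|^2+\frac\eta2\mathbb E\|\nabla f(\bar w_k)-g_k\|^2+\frac{LV}2.\end{aligned}$$

Let $w^\circ$ be the latest global model. By Jensen's inequality, and because the mean minimizes the weighted squared distance,

$$\|\nabla f(\bar w_k)-g_k\|^2\le L^2\sum_ip_i\|w_k^i-\bar w_k\|^2\le L^2\sum_ip_i\|w_k^i-w^\circ\|^2.$$

The vector $w_k^i-w^\circ$ is a sum of at most $S-1$ gradient steps and as many independent noises. Minkowski's inequality bounds its second moment by $H_i$. Sum over $k<K$ and divide by $\eta K/2$ to obtain (4). ■

## Appendix D
## Counterexamples to the Printed Statements

In Examples 1 and 2, take $I=d=B=E=1$, $\eta=1/2$, and $w_0=0$. Then $z=\sigma$, and (2) reads $\sigma^2=7\alpha T/(D\epsilon)$. Records lie in $\{0,1\}$. We compare the all-zero data set with the one whose last record is changed to $1$. Let $\operatorname{rd}(w)$ be the point of $\frac14\mathbb Z$ nearest to $w$. Both losses below are $1$-Lipschitz, and the iterates almost surely avoid their corners.

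*Example 1 (A Lower Bound on $z$ Is Necessary):* Let $\ell(w;x)=(w-\operatorname{rd}(w))^2-xw/2$. A step becomes $w\leftarrow\operatorname{rd}(w)+x/4+n$, so it adds $x/4+\operatorname{rd}(n)$ to $\operatorname{rd}(w)$. Take $\epsilon=1$ and $\delta=1/e$, so that $\alpha=3$ and $\sigma^2=21T/D$. As $\sigma\to0$,

$$V_\sigma:=\mathbb E\operatorname{rd}(n)^2\le4\,\mathbb E\bigl[n^2\mathbf 1_{|n|\ge1/8}\bigr]=o(\sigma^2).$$

The rounded final model has mean $0$ on one data set and $T/4$ on the other. Its variance is at most $T/16+TDV_\sigma$. This holds both for fresh batches and for one pass through the data per round. By Chebyshev's inequality, the test with threshold $T/8$ errs with probability at most $4/T+1344V_\sigma/\sigma^2$ on either data set.

Fix a small rational $\sigma^2$, and let $T,D\to\infty$ with $21T/D=\sigma^2$. Eventually both errors are below $0.1$. The printed side condition eventually holds too, because $\tau\to0$. DP would then require $0.9\le0.1e+1/e$, which is false.

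*Example 2 (A Fixed Order Does Not Suffice):* Let $\ell(w;x)=x(w-\operatorname{rd}(w))^2$, and process the records in order. On the all-zero data set, the final model is $\mathcal N(0,TD\sigma^2)$. On the other, it is a point of $\frac14\mathbb Z$ plus $\mathcal N(0,\sigma^2)$.

Fix $\epsilon$ and $\delta$, put $T=\lceil D\epsilon/(7\alpha)\rceil$, and let $D\to\infty$. Then $\sigma\to1$, and (3) eventually holds. The two expectations of $\cos(8\pi w)$ tend to $0$ and $e^{-32\pi^2}$. DP bounds their difference by $2(e^\epsilon-1+\delta)$, a contradiction for small enough $\epsilon$ and $\delta$.

*Example 3 (The Noise Term of [1, Theorem 2]):* Take one owner, one step per round, exact gradients, $f(w)=1-\cos w$, $w_0=0$, and $K=10$. Thus $L=G=1$, $Q_0=0$, and $f(w_0)=f^*$. As $\eta\to0$ with $\sigma$ fixed, the printed bound tends to $2\sigma^2$. The quantity it should bound tends to

$$\frac1{20}\sum_{k=0}^9\bigl(1-e^{-2k\sigma^2}\bigr)=4.5\sigma^2+O(\sigma^4),$$

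which is larger for small $\sigma$.

*Example 4 (The Drift Term of [1, Theorem 2]):* Give half of the owners the loss $w+1-\cos w$ and the other half the loss $-w$. Use equal weights, exact gradients, no noise, $\eta=1$, $w_0=0$, two steps per round, and $K=3$. Then $f(w_0)=f^*$, while $\bar w_2=\frac12\sin1$ is not stationary. The left side is positive and independent of $I$, whereas the printed bound is $O(1/I)$. By continuity, the failure for large $I$ persists under small positive noise.
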